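# Removing Smoothness from Asynchronous Federated Learning with Tiered Cached Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Cached update calibration (CA²FL; Wang et al., 2023) protects asynchronous federated learning against heterogeneous data. Its guarantee requires smooth losses and bounded heterogeneity, and it depends on the largest delay. We remove both requirements and assume only that $\|\nabla F_i(x)-\nabla F_i(y)\|\le G+L\|x-y\|$. Suppose client $i$ has delay $\zeta_i$ and draws $K$ samples of variance $\sigma^2$ per job. For $L\delta\le G$ and small $\epsilon$, we prove that the optimal number of rounds for finding a $(\delta,\epsilon)$-Goldstein stationary point, with initial gap $\Delta$, is

$$\frac{\Delta}{\delta\epsilon^3}\left[G^2\Big(\frac1N\sum_{i=1}^N\sqrt{\zeta_i}\Big)^2+\frac{\sigma^2}{KN}\cdot\frac1N\sum_{i=1}^N\zeta_i\right].$$

For every delay profile, the bounds match up to universal constants when $\sigma^2\le KG^2$. Otherwise they match up to a $\log\log N$ factor on the second term. The upper bound is attained by a tiered form of cached calibration. The lower bound covers all randomized algorithms with arbitrary local steps. On smooth losses, the same upper bound also improves the delay dependence of the published rates.

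## 1. Introduction

Federated learning trains one model on data spread over many clients. Because clients run at different speeds, asynchronous methods such as FedBuff (Nguyen et al., 2022) update the model without hearing from all of them. With heterogeneous data, such updates are both stale and unrepresentative. Wang et al. (2023) address this with CA²FL, in which the server stores each client's latest update and uses it in place of a missing one.

A stored gradient is useful because smoothness keeps it close to the current one. The stronger nonconvex guarantees now available for heterogeneous asynchronous training also assume smoothness (Tyurin & Richtárik, 2023; Wang et al., 2024; Maranjyan & Richtárik, 2025; Mahran et al., 2026). This excludes ReLU networks, whose gradients can jump after an arbitrarily small step. It is then unclear whether the server can do better than waiting for its slowest client.

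We show that it can, and we determine by how much.

- We propose Tiered Cached Calibration for FL (TC²FL). Its convergence theorem covers smooth losses, Lipschitz losses and their sums, with arbitrary heterogeneity. Nonsmoothness is paid for through the squared mean of $\sqrt{\zeta_i}$, which can be smaller than the largest delay by a factor of order $N^2$.
- We prove a lower bound for every delay profile. It matches up to constants, apart from a $\log\log N$ factor under large noise, and holds for any number of local steps.
- For smooth losses, the theorem gives a rate with no heterogeneity term. The largest delay appears only as a one-time start-up cost.

## 2. Preliminaries

**Federated objective.** We minimize $f=\frac1N\sum_{i=1}^NF_i$ over $\mathbb R^d$. Each $F_i$ may be nonconvex, and $f(x_1)-\inf f\le\Delta$. Following Goldstein (1977) and Zhang et al. (2020), stationarity is measured by

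$$\|\nabla f(x)\|_\delta=\min\big\{\|g\|:\ g\in\operatorname{conv}\{\nabla f(y):\|y-x\|\le\delta\}\big\}.$$

If $f$ is $L$-smooth, then $\|\nabla f(x)\|\le\|\nabla f(x)\|_\delta+L\delta$.

**Asynchronous protocol.** A *schedule* gives each client a sequence of disjoint intervals of rounds, called *jobs*. When a job starts, the client receives a message from the server. It makes $K$ stochastic gradient calls, and its reply arrives when the job ends. The schedule is fixed independently of the samples and of the algorithm's coins.

Client $i$ has *delay* $\zeta_i$ if any $\zeta_i$ consecutive rounds contain one of its jobs in full. We order the clients so that $\zeta_1\ge\dots\ge\zeta_N$ and write

$$\mathsf M_1(\zeta)=\frac1N\sum_i\zeta_i,\qquad \mathsf M_{1/2}(\zeta)=\Big(\frac1N\sum_i\sqrt{\zeta_i}\Big)^2 .$$

These satisfy $\mathsf M_1/N\le\mathsf M_{1/2}\le\mathsf M_1\le\zeta_1$.

**Cached calibration under smoothness.** Our starting point is the following statement.

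**Theorem 2.1** (Informal, as stated by Wang et al., 2023). *Let the $F_i$ be smooth with heterogeneity $\sigma_g^2$, and let $M$ replies arrive per round. With maximal gradient delay $\tau_{\max}$ and maximal cache age $\zeta_{\max}$, the mean squared gradient norm of CA²FL over $T$ rounds is*

$$\mathcal O\Big(\frac{\Delta+\sigma^2}{\sqrt{TKM}}+\frac{\sigma^2+K\sigma_g^2}{TK}+\frac{\tau_{\max}^2\sigma^2}{T}+\frac{\zeta_{\max}^2(N-M)^2\sigma^2}{TN^2}\Big).$$

*Remark 2.2.* The first term needs a balance condition on the schedule. The original proof treats cached noise as independent of the current model, a step questioned by Wang et al. (2024). For example, take $N=2$, $M=1$ and $F_2=0$, with client 1 replying once every $\zeta$ rounds. Only $n=KT/\zeta$ samples are informative. For large $n$, Arjevani et al. (2023) give an instance with $\|\nabla f\|^2=\mathcal O(L\Delta)$ on which iterates in the span of $n$ stochastic gradients have expected squared gradient norm $\Omega(\sqrt{L\Delta\sigma^2/n})$. The leading term must therefore grow with $\zeta$.

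*Remark 2.3.* Removing smoothness requires changing the method. With exact gradients and a fixed schedule, CA²FL is deterministic. Deterministic methods have no dimension-free Goldstein guarantee on Lipschitz functions (Jordan et al., 2023).

## 3. Proposed Method: TC²FL

TC²FL runs in epochs. Epoch $e$ stays within distance $\delta$ of an *anchor* $x_e$. In each job, the client returns the mean of $K$ stochastic gradients at the point it received.

**Straggler cache.** The $k$ slowest clients are *stragglers*, where $k$ is of order $\epsilon N/(G+L\delta)$. They always receive the current anchor. After a warm-up, the server never waits for them and uses averages of their recent replies.

**Tiered calibration.** The other clients form tiers $\mathcal C_j$ of consecutive indices. Let $\tau_j$ be the largest delay in tier $j$. To *poll* this tier at $y$, the server gives $y$ to all its jobs that start in the next $\tau_j$ rounds. For each $i\in\mathcal C_j$, it then averages those replies that have arrived into a vector $g^i$. Other jobs of these clients are ignored. Slow tiers are polled rarely and reweighted accordingly.

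Below, $\Pi_r$ is the projection onto the ball of radius $r$ about the origin.

**Algorithm 1** TC²FL

**Input:** initial point $x_1$, radius $\delta$, and the parameters in Appendix B.

1. Wait $T_0$ rounds with anchor $x_1$.
2. For $e=1,\dots,E$:
   1. For $i\le k$, let $h^i$ be the mean of the last $n_i$ replies of client $i$, or of all its replies if there are fewer.
   2. Poll all tiers simultaneously at $x_e$, and store the results as $h^i$ for $i>k$.
   3. Set $h=\frac1N\sum_ih^i$, $w_0=x_e$, $u_0=0$ and $v_0=h$.
   4. For $s=1,\dots,m$:
      - Set $u_s=\Pi_1(u_{s-1}-\eta v_{s-1})$ and $w_s=w_{s-1}+\frac\delta mu_s$.
      - Draw $y_s$ uniformly from the segment $[w_{s-1},w_s]$.
      - Draw tier $j$ with probability $p_j$ and poll it at $y_s$.
      - Set $v_s=h+\frac1{Np_j}\sum_{i\in\mathcal C_j}(g^i-h^i)$. If there are no tiers, set $v_s=h$.
   5. Once the epoch has lasted at least $W$ rounds, set $x_{e+1}=w_m$.

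**Output:** $\hat x$ drawn uniformly from $x_1,\dots,x_E$.

**Discussion.** The vector $v_s$ has the calibrated form used by CA²FL, with an SVRG-style refresh (Johnson & Zhang, 2013). The inner loop is the online-to-nonconvex conversion of Cutkosky et al. (2023). The probabilities $p_j$ follow the square-root rule of cost-aware importance sampling (Mohri et al., 2026). The new design question is the choice of tiers. Large tiers average noise in parallel, but they make faster members wait. Our tier sizes balance these two effects.

## 4. Convergence Analysis

Let $\omega=G+L\delta$, $\kappa=\sigma^2/(K\omega^2)$ and $\Lambda=\log_2\log_2(4+\min\{\kappa,N\})$. Appendix B states the assumptions and the result for all accuracies.

**Theorem 4.1** (Informal convergence of Algorithm 1). *Suppose $\|\nabla F_i(x)-\nabla F_i(y)\|\le G+L\|x-y\|$ for all $i,x,y$. If $\delta\epsilon\le\Delta$ and $\epsilon<32\omega/N$, then $\mathbb E\|\nabla f(\hat x)\|_\delta\le\epsilon$, and the expected number of rounds is*

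$$\mathcal O\left(\frac{\Delta}{\delta\epsilon^3}\Big[\omega^2\,\mathsf M_{1/2}(\zeta)+\Lambda\frac{\sigma^2}{KN}\,\mathsf M_1(\zeta)\Big]\right).\tag{4.1}$$

*Remark 4.2.* We know of no published nonsmooth nonconvex rate for this setting. A natural baseline runs the method of Cutkosky et al. (2023) on the minibatches of Malenia SGD (Tyurin & Richtárik, 2023). For Lipschitz losses, its first term contains $\zeta_1$ in place of $\mathsf M_{1/2}(\zeta)$. If one client has delay $N^2$ and the others have delay 1, then $\zeta_1=N^2$ and $\mathsf M_1\ge N$, whereas $\mathsf M_{1/2}\le4$.

*Remark 4.3.* Let $G=0$, and let $\pi_i\le\zeta_i$ be the long-run spacing of the replies of client $i$ (Assumption B.3). For $T\ge2\zeta_1$, Corollary B.5 gives

$$\mathbb E\|\nabla f(\hat x)\|^2=\mathcal O\left(\sqrt{\frac{L\Delta\sigma^2\,\mathsf M_{1/2}(\pi)}{TKN}}+\frac{L\Delta\,\mathsf M_1(\zeta)}T+\frac{\sigma^2\,\mathsf M_1(\pi)}{TKN}\right).\tag{4.2}$$

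For balanced schedules, where $\pi_i=\mathcal O(N/M)$, the leading term is $\sqrt{L\Delta\sigma^2/(TKM)}$. Relative to Theorem 2.1, $\sigma_g$ disappears, and the delays enter through their mean rather than their squared maximum.

Malenia SGD and Ringleader ASGD have $\mathsf M_1(\zeta)$ in the first term of (4.2) and $\zeta_1$ in the second. The lower bound matching those methods assumes smoothness of $f$ only, so it does not conflict with (4.2).

## 5. Lower Bound for Every Delay Profile

We allow any randomized algorithm with unlimited memory and message length. It may know the schedule and choose the $K$ calls in each job adaptively.

Call an algorithm *accurate* if it guarantees $\mathbb E\|\nabla f(\hat x)\|_\delta\le\epsilon$ in every dimension, whenever the $F_i$ are continuously differentiable, $\|\nabla F_i\|\le G/2$, $f(0)-\inf f\le\Delta$, and the variance is at most $\sigma^2$. Define the capped delays $\zeta^{(k)}_i=\min\{\zeta_i,\zeta_{k+1}\}$, with $\zeta_{N+1}=0$.

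**Theorem 5.1.** *There are universal constants $c,C>0$ with the following property. Let $N\ge2$, $\epsilon\le c\min\{\Delta/\delta,\ G^2\delta/\Delta\}$ and $k'=\lfloor C\epsilon N/G\rfloor$. Fix any schedule in which every job of client $i$ lasts at least $\zeta_i/2$ rounds. Then every accurate algorithm has an instance on which its expected number of rounds is at least*

$$c\,\frac{\Delta}{\delta\epsilon^3}\Big[G^2\,\mathsf M_{1/2}(\zeta^{(k')})+\frac{\sigma^2}{KN}\,\mathsf M_1(\zeta^{(k')})\Big].$$

*Remark 5.2.* Back-to-back jobs of length $\lceil\zeta_i/2\rceil$ satisfy the hypothesis and have delay $\zeta_i$. If also $\epsilon<G/(CN)$, no delay is capped. In this range, (4.1) is optimal for $L\delta\le G$ up to the factor $\Lambda$, which is constant when $\sigma^2\le KG^2$. For the larger values of $\epsilon$ allowed above, the Lipschitz case of Theorem B.4 matches in the same sense after a constant rescaling of $\epsilon$. The first term does not depend on $K$, so local steps cannot reduce it.

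## 6. Conclusions

Asynchronous federated learning needs neither smoothness nor similar clients to avoid running at the pace of its slowest client. For Lipschitz losses, nonsmoothness costs $\mathsf M_{1/2}(\zeta)$ and noise costs $\mathsf M_1(\zeta)$.

Some limitations remain. The $\log\log N$ gap under large noise is open, and we do not claim that the smooth rate (4.2) is optimal. Unlike CA²FL, our method uses known delay bounds and spends local samples on minibatches. We have not evaluated it experimentally.

## References

Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., and Woodworth, B. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

Arjevani, Y. and Shamir, O. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

Carmon, Y., Duchi, J., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

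Chai, Z., et al. TiFL: A tier-based federated learning system. *HPDC*, 2020.

Cutkosky, A., Mehta, H., and Orabona, F. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.

Diakonikolas, J. and Guzmán, C. Optimization on a finer scale: Bounded local subgradient variation perspective. Preprint, 2024.

Goldstein, A. Optimization of Lipschitz continuous functions. *Mathematical Programming*, 1977.

Gu, X., Huang, K., Zhang, J., and Huang, L. Fast federated learning in the presence of arbitrary device unavailability. *NeurIPS*, 2021.

Johnson, R. and Zhang, T. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

Jordan, M., Kornowski, G., Lin, T., Shamir, O., and Zampetakis, M. Deterministic nonsmooth nonconvex optimization. *COLT*, 2023.

Kornowski, G. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.

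Mahran, A., Maranjyan, A., and Richtárik, P. Rescaled asynchronous SGD: Optimal distributed optimization under data and system heterogeneity. arXiv:2605.13434, 2026.

Maranjyan, A. and Richtárik, P. Ringleader ASGD: The first asynchronous SGD with optimal time complexity under data heterogeneity. arXiv:2509.22860, 2025.

Mohri, C., Globerson, A., Kaplan, H., Koren, T., and Mansour, Y. Cost-aware learning. arXiv:2604.28020, 2026.

Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Nguyen, J., et al. Federated learning with buffered asynchronous aggregation. *AISTATS*, 2022.

Rakhlin, A. and Sridharan, K. Online learning with predictable sequences. *COLT*, 2013.

Sahinoglu, E. and Shahrampour, S. Online optimization perspective on first-order and zero-order decentralized nonsmooth nonconvex stochastic optimization. arXiv:2406.01484, 2024.

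Tyurin, A. and Richtárik, P. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. *NeurIPS*, 2023.

Wan, Y., Xue, L., Bai, H., Wei, T., and Song, M. Dimension-free decentralized nonsmooth nonconvex stochastic optimization. arXiv:2610.05789, 2026.

Wang, X., Sun, Y., Wai, H.-T., and Zhang, J. Dual-delayed asynchronous SGD for arbitrarily heterogeneous data. arXiv:2405.16966, 2024.

Wang, Y., Cao, Y., Wu, J., Chen, R., and Chen, J. Tackling the data heterogeneity in asynchronous federated learning with cached update calibration. *ICML Workshop on Federated Learning and Analytics in Practice*, 2023.

You, R. and Pu, S. FedSUM family: Efficient federated learning methods under arbitrary client participation. arXiv:2512.18275, 2025.

Zhang, J., Lin, H., Jegelka, S., Sra, S., and Jadbabaie, A. Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML*, 2020.

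## A. Related Work

**Asynchronous FL with smooth losses.** MIFA (Gu et al., 2021), CA²FL, DuDe-ASGD (Wang et al., 2024) and FedSUM (You & Pu, 2025) all reuse stored updates. The last two need no heterogeneity bound, but their rates depend on the stalest client. Malenia SGD (Tyurin & Richtárik, 2023) and Ringleader ASGD (Maranjyan & Richtárik, 2025) take time $\mathcal O\big(\frac{L\Delta}{\epsilon^2}[\zeta_1+\frac{\sigma^2}{KN\epsilon^2}\mathsf M_1(\zeta)]\big)$. Rescaled ASGD (Mahran et al., 2026) attains the same leading term without a cache. Grouping clients by speed appears in TiFL (Chai et al., 2020).

**Nonsmooth optimization.** On one machine, Cutkosky et al. (2023) obtain the rate $\Delta G^2/(\delta\epsilon^3)$. They prove it optimal for noisy oracles when $\epsilon\lesssim G^2\delta/\Delta$, and Kornowski (2026) gives a matching lower bound for exact gradients. Decentralized extensions (Sahinoglu & Shahrampour, 2024; Wan et al., 2026) concern synchronous communication. Assumption B.1 is close to the bounded local variation of Diakonikolas & Guzmán (2024). Mohri et al. (2026) obtain a squared mean of square roots for the total *sequential* cost of convex finite sums. Theorem 5.1 shows that this mean remains necessary in our problem even though all clients work in parallel.

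**Lower bound techniques.** We build on the max function of Nemirovski & Yudin (1983), the gated chains and random rotations of Carmon et al. (2020), the two-party splitting of Arjevani & Shamir (2015), and the Bernoulli oracle of Arjevani et al. (2023). We add two devices. Clients act on shared coordinates through windows as long as their delays, and a triangular wave stops local steps from crossing these windows.

## B. Assumptions and Formal Results for TC²FL

**Assumption B.1** (Bounded Gradient Variation). Each $F_i$ is continuously differentiable, and $\|\nabla F_i(x)-\nabla F_i(y)\|\le G+L\|x-y\|$ for all $x,y$. Moreover, $f(x_1)-\inf f\le\Delta$.

Smooth losses have $G=0$, and $(G/2)$-Lipschitz losses have $L=0$. Nondifferentiable Lipschitz losses reduce to the latter case by a small random perturbation of each query (Cutkosky et al., 2023, Section 2).

**Assumption B.2** (Bounded Variance). Each oracle call uses a fresh sample and returns an unbiased estimate of $\nabla F_i(x)$ with variance at most $\sigma^2$.

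**Assumption B.3** (Client Delays). There are known integers $1\le\pi_i\le\zeta_i$ such that, for all $n\ge1$, any $\zeta_i+(n-1)\pi_i$ consecutive rounds contain $n$ complete jobs of client $i$.

The case $n=1$ implies all others with $\pi_i=\zeta_i$. The delay assumptions behind Theorem 2.1 allow $\zeta_i=1+\max\{\tau_{\max},\zeta_{\max}\}$.

**Parameters.** Assume $\omega>0$. Set

$$k=\min\Big\{N,\Big\lfloor\frac{\epsilon N}{32\omega}\Big\rfloor\Big\},\qquad \nu=\frac{\sigma^2}{KN\epsilon^2},\qquad S=\frac{128\nu}N.$$

For the stragglers $i\le k$, set

$$n_i=1+\Big\lfloor \frac S{\sqrt{\pi_i}}\sum_{l\le k}\sqrt{\pi_l}\Big\rfloor,\qquad \lambda_i=\zeta_i+(n_i-1)\pi_i,$$

$$W=1+\Big\lfloor\frac{16L\delta}{N\epsilon}\sum_{i\le k}\lambda_i\Big\rfloor,\qquad T_0=\zeta_1+\Big\lceil S\sum_{i\le k}\pi_i\Big\rceil .$$

For the tiers, let $r_1=k+1$ and $r_{j+1}=r_j+\lceil\sqrt{r_j(r_j+\kappa)}\rceil$. For each $j$ with $r_j\le N$, define

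$$\mathcal C_j=\{i\le N:r_j\le i<r_{j+1}\},\qquad \tau_j=\zeta_{r_j},\qquad Z_j=\sum_{i\in\mathcal C_j}\zeta_i,$$

$$a_j=\frac\omega N\Big(|\mathcal C_j|+3\sqrt{\kappa Z_j/\tau_j}\Big),\qquad p_j\propto \frac{a_j}{\sqrt{\tau_j}},\qquad V=\sum_j\frac{a_j^2}{p_j}.$$

If there are no tiers, then $V=0$. Finally, set $m=1+\lfloor64V/\epsilon^2\rfloor$, $\eta=8/(m\epsilon)$ and $E=\lceil4\Delta/(\delta\epsilon)\rceil$.

We write $\zeta^{\le k}$ and $\pi^{\le k}$ for the vectors with all entries after the $k$-th set to zero.

**Theorem B.4** (Convergence of Algorithm 1). *Under Assumptions B.1–B.3 with $\delta\epsilon\le\Delta$, the output satisfies $\mathbb E\|\nabla f(\hat x)\|_\delta\le\epsilon$. The expected number of rounds is at most*

$$T_0+\mathcal O\left(\frac{\Delta}{\delta\epsilon}\Big[1+\frac{\omega^2}{\epsilon^2}\mathsf M_{1/2}(\zeta^{(k)})+\Lambda\nu\,\mathsf M_1(\zeta^{(k)})\Big]+\frac{L\Delta}{\epsilon^2}\Big[\mathsf M_1(\zeta^{\le k})+\nu\,\mathsf M_{1/2}(\pi^{\le k})\Big]\right).$$

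*If $\|\nabla F_i\|\le G/2$ for all $i$, one may take $L=0$, $T_0=0$ and $h^i=0$ for $i\le k$.*

**Corollary B.5** (Smooth losses). *Let $G=0$, $\epsilon^2\le L\Delta$ and $\delta=\epsilon/(32L)$. Draw $\hat x$ uniformly from the anchors of the $\lceil E/2\rceil$ epochs with smallest $\|h\|$. Then $\mathbb E\|\nabla f(\hat x)\|^2\le4\epsilon^2$, and the number of rounds is deterministically at most*

$$\zeta_1+\mathcal O\Big(\nu\,\mathsf M_1(\pi)+\frac{L\Delta}{\epsilon^2}\big[\mathsf M_1(\zeta)+\nu\,\mathsf M_{1/2}(\pi)\big]\Big).$$

## C. Convergence Analysis for TC²FL

*Proof of Theorem B.4.* Fix an epoch $e$. Let $\mathcal F_s$ be the history up to and including the draw of $y_s$. Define

$$c_s=v_s-h,\qquad d_s=c_s-\mathbb E[c_s\mid\mathcal F_s],\qquad b_s=\frac1N\sum_{i\le k}\big(h^i-\nabla F_i(y_s)\big).$$

Since $\mathbb E[c_s\mid\mathcal F_s]=\frac1N\sum_{i>k}(\nabla F_i(y_s)-h^i)$, we have $\nabla f(y_s)=v_s-d_s-b_s$. Since $y_s$ is uniform on its segment,

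$$\mathbb E[f(x_{e+1})-f(x_e)]=\frac\delta m\,\mathbb E\sum_{s=1}^m\langle\nabla f(y_s),u_s\rangle .$$

Put $\bar g=\frac1m\sum_s\nabla f(y_s)$ and $u=-\bar g/\|\bar g\|$, with $u=0$ if $\bar g=0$. Every $y_s$ lies within $\delta$ of $x_e$, so $\|\nabla f(x_e)\|_\delta\le\|\bar g\|$. The identities above give

$$\mathbb E\|\bar g\|=\frac{\mathbb E[f(x_e)-f(x_{e+1})]}\delta+\underbrace{\frac1m\mathbb E\sum_s\langle v_s,u_s-u\rangle}_{I}+\underbrace{\frac1m\mathbb E\sum_s\langle d_s,u-u_s\rangle}_{II}+\underbrace{\frac1m\mathbb E\sum_s\langle b_s,u-u_s\rangle}_{III}.$$

**Bounding $I$.** During a poll of tier $j$, client $i$ completes at least $\lfloor\tau_j/\zeta_i\rfloor\ge\tau_j/(2\zeta_i)$ jobs. Hence the noise in $\sum_{i\in\mathcal C_j}g^i$ has second moment at most

$$\frac{2\sigma^2Z_j}{K\tau_j}=\frac{2\omega^2\kappa Z_j}{\tau_j}.$$

The same holds for $\sum_{i\in\mathcal C_j}h^i$. Also, $\|\nabla F_i(y_s)-\nabla F_i(x_e)\|\le\omega$. Given that tier $j$ is drawn, Minkowski's inequality therefore bounds the second moment of $\frac1N\sum_{i\in\mathcal C_j}(g^i-h^i)$ by $a_j^2$. It follows that $\mathbb E\|c_s\|^2\le V$. By Lemma C.1 and $m\ge64V/\epsilon^2$,

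$$I\le\frac1{2\eta m}+\frac{\eta V}2\le\frac\epsilon8 .$$

**Bounding $II$.** The $d_s$ are martingale differences with $\mathbb E\|d_s\|^2\le V$, and $u_s$ is $\mathcal F_s$-measurable. Thus

$$II\le\frac1m\mathbb E\Big\|\sum_sd_s\Big\|\le\sqrt{V/m}\le\frac\epsilon8.$$

**Bounding $III$.** Lemma C.2 and $\|u-u_s\|\le2$ give $III\le\epsilon/2$. In the Lipschitz variant, $\|b_s\|\le kG/(2N)\le\epsilon/64$, so the same bound holds.

**Merging pieces.** Averaging over the epochs gives

$$\mathbb E\|\nabla f(\hat x)\|_\delta\le\frac{\Delta}{\delta E}+\frac{3\epsilon}4\le\epsilon.$$

It remains to count rounds. The choice of $p$ gives $V\sum_jp_j\tau_j=(\sum_ja_j\sqrt{\tau_j})^2$. So the expected length of an epoch is at most

$$W+\tau_1+m\sum_jp_j\tau_j\le W+2\tau_1+\frac{64}{\epsilon^2}\Big(\sum_ja_j\sqrt{\tau_j}\Big)^2,$$

where only $W$ remains if $k=N$. Lemma C.3 bounds the last term. If $k<N$, then $k+1>\epsilon N/(32\omega)$, and hence

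$$1\le\tau_1=\zeta_{k+1}\le\Big(\frac N{k+1}\Big)^2\mathsf M_{1/2}(\zeta^{(k)})\le\Big(\frac{32\omega}\epsilon\Big)^2\mathsf M_{1/2}(\zeta^{(k)}).\tag{C.1}$$

The definition of $n_i$ gives

$$W\le1+\frac{16L\delta}\epsilon\big[\mathsf M_1(\zeta^{\le k})+128\nu\,\mathsf M_{1/2}(\pi^{\le k})\big].$$

Multiplying the epoch length by $E\le5\Delta/(\delta\epsilon)$ proves the theorem. For $k=0$, (C.1) absorbs both $T_0$ and the additive 1, which gives Theorem 4.1. □

*Proof of Corollary B.5.* Here $k=N$ and $m=1$, so the run takes exactly $T_0+EW$ rounds. This gives the stated count.

Write $h_e$ for the cache in epoch $e$. The step direction $u_1=\Pi_1(-8h_e/\epsilon)$ satisfies $\langle h_e,u_1\rangle\le\epsilon/8-\|h_e\|$. With $\beta_e$ from Lemma C.2,

$$f(x_{e+1})-f(x_e)\le\delta\big(\epsilon/8-\|h_e\|+\beta_e\big).$$

On every sample path, therefore, $\frac1E\sum_e\|h_e\|\le\frac{3\epsilon}8+\frac1E\sum_e\beta_e$. For the selected epoch $\hat e$, the norm $\|h_{\hat e}\|$ is at most twice this average. Thus

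$$\|\nabla f(\hat x)\|\le\frac{3\epsilon}4+\frac2E\sum_e\beta_e+\beta_{\hat e}.$$

Since $\mathbb E\beta_{\hat e}^2\le\frac2E\sum_e\mathbb E\beta_e^2\le\epsilon^2/8$, the root mean square of the right side is at most $(\frac34+\frac12+\frac1{\sqrt8})\epsilon\le2\epsilon$.

Solving the round bound for $\epsilon$ gives (4.2). If the solution has $\epsilon^2>L\Delta$, return $x_1$ instead, since $\|\nabla f(x_1)\|^2\le2L\Delta$. □

### C.1. Supporting Lemmas

The first lemma is a constant-hint form of the optimistic regret bound (Rakhlin & Sridharan, 2013). Its right side does not involve $h$.

**Lemma C.1.** *For $\|u\|\le1$, we have $\sum_{s=1}^m\langle v_s,u_s-u\rangle\le\frac1{2\eta}+\frac\eta2\sum_{s=1}^m\|c_s\|^2$.*

*Proof.* Put $c_0=0$ and $u_{m+1}=u$. The projection inequality gives

$$2\eta\langle v_{s-1},u_s-u\rangle\le\|u_{s-1}-u\|^2-\|u_s-u\|^2-\|u_s-u_{s-1}\|^2 .$$

Summing over $s$,

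$$\sum_{s=1}^m\langle v_{s-1},u_s-u\rangle\le\frac1{2\eta}\Big(1-\sum_{s=1}^m\|u_{s+1}-u_s\|^2\Big).$$

Summation by parts and Young's inequality give

$$\sum_{s=1}^m\langle c_s-c_{s-1},u_s-u\rangle=\sum_{s=1}^m\langle c_s,u_s-u_{s+1}\rangle\le\sum_{s=1}^m\Big(\frac\eta2\|c_s\|^2+\frac{\|u_{s+1}-u_s\|^2}{2\eta}\Big).$$

Add the last two bounds. □

**Lemma C.2.** *Let $\beta_e=\sup_{\|y-x_e\|\le\delta}\big\|\frac1N\sum_{i\le k}(h^i-\nabla F_i(y))\big\|$. Then $\mathbb E\beta_e^2\le\epsilon^2/16$.*

*Proof.* By Assumption B.3, the jobs averaged in $h^i$ started at most $\lambda_i$ rounds before the epoch. Each epoch lasts at least $W$ rounds and moves the anchor by at most $\delta$. So these jobs used points within $\delta(2+\lambda_i/W)$ of $y$. The exact gradients therefore contribute at most

$$\frac1N\sum_{i\le k}\Big(G+2L\delta+\frac{L\delta\lambda_i}W\Big)\le\frac{2k\omega}N+\frac\epsilon{16}\le\frac\epsilon8 .$$

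For the noise, suppose $\sigma>0$. Condition on all tier draws. They are independent of the samples and determine which jobs are averaged.

Let $n_i'$ be the number of jobs in $h^i$. The warm-up ensures $n_i'\ge\min\{n_i,\ S\sum_{l\le k}\pi_l/\pi_i\}$. The reciprocals of each of these two quantities sum to at most $1/S$, so $\sum_{i\le k}1/n_i'\le2/S$.

Ordered by job start, the sample errors are martingale differences with fixed coefficients. Their weighted sum has second moment at most $\frac{\sigma^2}{KN^2}\cdot\frac2S=\epsilon^2/64$. Minkowski's inequality completes the proof. □

**Lemma C.3.** *$\big(\sum_ja_j\sqrt{\tau_j}\big)^2=\mathcal O\big(\omega^2\mathsf M_{1/2}(\zeta^{(k)})+\Lambda\frac{\sigma^2}{KN}\mathsf M_1(\zeta^{(k)})\big)$.*

*Proof.* Let $A=\sum_i(\zeta_i^{(k)})^{1/2}$ and $Z=\sum_i\zeta_i^{(k)}$. Since $r_{j+1}\ge2r_j$, the index sets $(r_j/2,r_j]$ are disjoint. The $j$-th has at least $r_j/2$ elements, each with $\zeta_i^{(k)}\ge\tau_j$. Hence

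$$\sum_jr_j\sqrt{\tau_j}\le2A,\qquad\sum_jr_j\tau_j\le2Z.$$

Also $\sum_jZ_j\le Z$, because the tiers are disjoint. Put $t_j=Na_j\sqrt{\tau_j}/\omega=|\mathcal C_j|\sqrt{\tau_j}+3\sqrt{\kappa Z_j}$.

If $r_j\ge\kappa$, then $|\mathcal C_j|\le2r_j$ and $Z_j\le2r_j\tau_j$, so $t_j\le7r_j\sqrt{\tau_j}$. These tiers contribute at most $14A$.

If $r_j<\kappa$, then $|\mathcal C_j|\le3\sqrt{\kappa r_j}$, so $t_j\le3\sqrt\kappa(\sqrt{r_j\tau_j}+\sqrt{Z_j})$. If there are $J_0$ such tiers, Cauchy–Schwarz bounds their contribution by $8\sqrt{\kappa J_0Z}$.

Finally, $\kappa/r_{j+1}\le\sqrt{\kappa/r_j}$, and $\kappa/r_j\le2$ implies $r_{j+1}\ge\kappa$. Thus $J_0=\mathcal O(\log\log(4+\kappa))$. If $\kappa\ge N^2$, there is at most one tier. In either case $J_0=\mathcal O(\Lambda)$. Squaring $\frac\omega N(14A+8\sqrt{\kappa J_0Z})$ gives the claim. □

## D. Analysis of the Lower Bound

Symbols introduced in this appendix are local to it. Set

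$$\rho=\frac G{7200\epsilon},\qquad B=\Big\lfloor\frac\Delta{384\epsilon\delta}\Big\rfloor,\qquad k'=\Big\lfloor\frac{8N}\rho\Big\rfloor,\qquad\bar\zeta=\zeta^{(k')},\qquad\ell=50\rho .$$

For small enough $c$, the hypothesis gives $1\le B\le\rho^2$ and $\rho>8$.

**Chain and locks.** Let $m$ be a power of two, chosen later, and put $\theta=1/(\ell m^{3/2})$. Write $w=(y_1,z_1,\dots,y_B,z_B)\in\mathbb R^D$, with $y_b\in\mathbb R^m$ and $z_b\in\mathbb R$. Set $z_0=4$ and define

$$\Gamma(z)=\operatorname{clip}_{[-1,5]}(6z-13),\qquad q_b=\min\{z_b,\Gamma(z_{b-1})\},\qquad\chi_b=\operatorname{clip}_{[0,1]}\big(2-\max_{a\ge b}z_a\big).$$

A *lock* is a coordinatewise nondecreasing function $p:\mathbb R^m\to\mathbb R$. Define

$$H_p(w)=-\sum_{b=1}^Bq_b+\max_b\ \chi_b\,\big(q_b-p(y_b)\big)_+,\qquad P(w)=\|(-w-\theta\mathbf 1)_+\| .$$

The constant locks $-1/2$ and $5$ give functions $H_{\rm shut}$ and $H_{\rm open}=-\sum_bq_b$.

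For $2n\mid m$, split $[m]$ into consecutive windows $I_1,\dots,I_{m/n}$ of length $n$. For $l\in\mathbb Z$, let $o_l=-1+\frac l{2m}$. Let $\beta$ be the continuous triangular wave with $\beta(t)=(-1)^l(t-o_l)$ for $|t-o_l|\le\frac1{4m}$. Define

$$\phi_n(y)=\min_{1\le l\le m/n}\Big\{o_l+\frac{\sqrt m}n\sum_{s\in I_l}y_s\Big\},\qquad p_n^\pm=\max\big\{\phi_n\pm\beta(\phi_n),\ -5\sqrt{m/n}\big\}.$$

We call the expression inside the minimum the *value* of window $l$. The maps $t\mapsto t\pm\beta(t)$ have slopes 0 and 2, so $p_n^\pm$ are locks.

**Client functions.** Given weights $c_i\ge0$ with mean 1 and locks $p_i$, put

$$\Phi_i=P+H_{\rm shut}+c_i(H_{p_i}-H_{\rm shut}),\qquad\Phi=\frac1N\sum_i\Phi_i=P+\frac1N\sum_ic_iH_{p_i}.$$

We use two kinds of instance.

- *Paired instances.* The clients of positive weight form pairs. The two members share a weight and a window length $n_i$, hold $p_{n_i}^-$ and $p_{n_i}^+$ respectively, and satisfy $c_i\sqrt{m/n_i}\le\rho$.
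- *Open instances.* Every $p_i\equiv5$, and $c_i\le\rho$.

**Embedding.** Let $U\in\mathbb R^{d\times D}$ have uniformly random orthonormal columns. Put $R=128\ell m^{3/2}$, and define $\varphi\ge0$ by $\varphi(0)=0$ and $\nabla\varphi(x)=2\ell x/\max\{R,\|x\|\}$. Let

$$\tilde F_i(x)=\Phi_i(U^\top\Pi_{2R}x)+\varphi(x).$$

Let $\hat F_i(x)$ be the average of $\tilde F_i$ over the ball of radius $\theta/2$ about $x$. This function is continuously differentiable. The losses are

$$F_i(x)=48\epsilon\delta\,\hat F_i\big(x/(2\delta)\big).$$

We write $\tilde f$ and $\hat f$ for the client averages, and measure queries in the variable $x/(2\delta)$. Lemma D.1 shows that these losses are admissible.

**Levels.** The level $\lambda=(b-1)m+r$, where $0\le r<m$, *reveals* all blocks $(y_a,z_a)$ with $a<b$ and the first $r$ entries of $y_b$. The other coordinates are *hidden*. Level $Bm$ reveals everything, and every lower level hides $z_B$.

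Let $\Omega_\lambda$ be the set where all hidden coordinates have absolute value below $\theta$. A level is *closed* for a function if, on $\Omega_\lambda$, that function depends only on the revealed coordinates.

*Proof of Theorem 5.1.* In each of three instances, we assign levels that satisfy Lemma D.4.

**Bounding the nonsmooth term.** Use exact gradients. Pair clients $2j-1$ and $2j$, and let their common $n_i$ be the largest power of two not exceeding $\bar\zeta_{2j}$. An unpaired client has $n_i=0$. Put

$$A=\frac1N\sum_i\sqrt{n_i},\qquad c_i=\frac{\sqrt{n_i}}A,$$

and let $m$ be the largest power of two not exceeding $\rho^2A^2$. Then $c_i\sqrt{m/n_i}\le\rho$ for paired clients. At least $(k'+1)/2\ge4N/\rho$ clients have $n_i=n_1$. Hence $\rho A\ge4\sqrt{n_1}$ and $m\ge16n_1$, so $2n_i\mid m$.

Consider a job occupying rounds $t+1,\dots,t'\le T:=Bm/5$. Give all its queries and answers the first level $\lambda\ge4t$ that is closed for $\Phi_i$. Lemma D.3 and $t'-t\ge n_i/2$ give

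$$\lambda\le4t+2n_i\le4t'.$$

Thus everything received by round $t$ has level at most $4t$. Give the output level $4\lfloor T\rfloor<Bm$. Lemma D.4 yields $\Omega(B\rho^2A^2)$ rounds.

Since the delays are sorted,

$$\sum_{i\ge2}\sqrt{\bar\zeta_i}\le2\sum_j\sqrt{\bar\zeta_{2j}}\le\sqrt2\,NA.\tag{D.1}$$

If $k'\ge1$, then $\bar\zeta_1=\bar\zeta_2$, and we obtain $\Omega(B\rho^2\mathsf M_{1/2}(\bar\zeta))$.

**Accounting for the slowest client.** If $k'=0$, then $\rho>8N$. Use only the pair $(1,2)$, with window length 1 and $c_1=c_2=N/2$. Let $m$ be the largest power of two not exceeding $4\rho^2/N^2$. Odd levels are closed for client 1, and even levels are closed for all other clients.

Give the $j$-th job of client 1 level $2j-1$. Give level $2j$ to any other job that starts when client 1 has replied exactly $j$ times. After $T=Bm\zeta_1/5$ rounds, the server's level is at most $4T/\zeta_1<Bm$. Lemma D.4 yields $\Omega(B\rho^2\zeta_1/N^2)$ rounds.

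By (D.1), $\mathsf M_{1/2}(\zeta)\le2\zeta_1/N^2+4A^2$. So one of the two instances again gives $\Omega(B\rho^2\mathsf M_{1/2}(\bar\zeta))$.

**Bounding the noise term.** Let $\sigma>0$. Take the open instance with $m=1$ and $c_i=\bar\zeta_i/\mathsf M_1(\bar\zeta)$. These weights satisfy $c_i\le N/(k'+1)\le\rho$. Each call returns the gradient of the embedded, averaged and rescaled version of

$$P+H_{\rm shut}+\frac\xi{\gamma_i}c_i(H_{\rm open}-H_{\rm shut}),\qquad\xi\sim\operatorname{Bernoulli}(\gamma_i),\qquad\gamma_i=\min\Big\{1,\Big(\frac{288\epsilon c_i}\sigma\Big)^2\Big\}.$$

This oracle is unbiased. The difference $H_{\rm open}-H_{\rm shut}$ is 12-Lipschitz by the proof of Lemma D.1. So the variance is at most $(288\epsilon c_i)^2(1-\gamma_i)/\gamma_i\le\sigma^2$.

Order the jobs by completion round, and the calls within a job chronologically. Let the level of a query count the earlier calls with $\xi=1$, capped at $B$. The level of its answer also counts the call itself. Lemma D.3 shows that this assignment is valid. In $T$ rounds, the expected number of calls with $\xi=1$ is at most

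$$\sum_i\frac{2KT\gamma_i}{\zeta_i}\le\frac{2\cdot288^2\,KN\epsilon^2\,T}{\sigma^2\,\mathsf M_1(\bar\zeta)}.$$

Choose $T$ so that the right side equals $B/8$. By Markov's inequality, the final level is below $B$ with probability at least $7/8$. Lemma D.4 yields $\Omega\big(B\sigma^2\mathsf M_1(\bar\zeta)/(KN\epsilon^2)\big)$ rounds.

**Merging pieces.** Take the hardest of the three instances, and substitute $B=\Theta(\Delta/(\delta\epsilon))$ and $\rho=\Theta(G/\epsilon)$. □

### D.1. Supporting Lemmas

**Lemma D.1** (Admissibility). *In both kinds of instance, $\Phi_i$ is $\ell$-Lipschitz, $\|\nabla F_i\|\le G/2$, and $f(0)-\inf f\le\Delta$.*

*Proof.* Each $q_b$ is 6-Lipschitz, and $\sum_bq_b$ is $7\sqrt B$-Lipschitz. The functions $\chi_b$ and $P$ are 1-Lipschitz.

The lock $p_n^\pm$ is $2\sqrt{m/n}$-Lipschitz, and $(q_b-p_n^\pm)_+\le10\sqrt{m/n}$. So the maximum in $H_p$ is $18\sqrt{m/n}$-Lipschitz. For the shut lock, this maximum is 12-Lipschitz. The sum $\sum_bq_b$ cancels in $H_{p_i}-H_{\rm shut}$. Hence $\Phi_i$ has Lipschitz constant at most $13+7\sqrt B+30\rho\le\ell$, and

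$$\|\nabla F_i\|\le24\epsilon\cdot3\ell=G/2.$$

For every lock used, $H_p\ge-5B$ and $H_p(0)\le B$. The functions $P$ and $\varphi$ are nonnegative and vanish at zero. Averaging raises the value at zero by at most $3\ell\theta/2\le2$. The gap is therefore at most $48\epsilon\delta\cdot8B\le\Delta$. □

**Lemma D.2** (No early stationary point). *If the $z_B$-coordinate of $U^\top\Pi_{2R}x$ is below 4, then $\|\nabla f(2\delta x)\|_\delta\ge4\epsilon$.*

*Proof.* We first show that every $w$ with $z_B<4$ admits a vector $v\ge0$ such that

$$\|v\|\le\sqrt2,\qquad\langle v,w\rangle\le4+10m^{3/2},\qquad\partial_v\Phi\le-\tfrac12\ \text{ a.e. within distance 1 of }w.\tag{D.2}$$

The function $H_p$ is piecewise polynomial. Near almost every point, it equals either $-\sum_bq_b$ or $-\sum_bq_b+\chi_a(q_a-p(y_a))$ for a fixed *active* index $a$ with $q_a>p(y_a)$. Along any $v\ge0$, the functions $q_b$ and $p$ are nondecreasing, while $\chi_a$ is nonincreasing. In the second case, therefore,

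$$\partial_vH_p\le-\sum_{b\ne a}\partial_vq_b-(1-\chi_a)\,\partial_vq_a-\chi_a\,\partial_vp(y_a).\tag{D.3}$$

In particular, $\partial_vH_p\le0$ in both cases.

Suppose $P(w)\ge2$. Take $v=(-w-\theta\mathbf 1)_+/P(w)$, so that $\langle v,w\rangle\le0$. On the unit ball about $w$, the vector $(-w-\theta\mathbf 1)_+$ changes by at most 1, and thus turns by at most $30^\circ$. So $\partial_vP\le-\sqrt3/2$, which proves (D.2).

Suppose instead that $P(w)<2$. Let $b$ be the first index with $z_b<4$. Define $v$ to be 1 on $z_b$, to be $m^{-1/2}$ on the entries of $y_b$ that are at most $10m$, and to be zero elsewhere. The first two conditions in (D.2) hold. Throughout the open unit ball about $w$:

- We have $q_b=z_b<5$, so $\partial_vq_b=1$.
- We have $P<3$. So every coordinate exceeds $-4$, and every window sum is at least $-3\sqrt n-n\theta$. The truncation at $-5\sqrt{m/n}$ is therefore inactive.
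- A window of $y_b$ containing an entry outside the support of $v$ has sum at least $10m-1-4(n-1)\ge6m+3$. Its value is therefore at least 8.

If $b$ is not active, then $\partial_vH_p\le-1$. This settles open instances.

In a pair, at almost every point one member has $1\pm\beta'(\phi_n(y_b))=2$. If $b$ is active for this member, then $p(y_b)<5$, so the minimizing window lies in the support of $v$. Hence $\partial_v\phi_n=1$ and $\partial_vp=2$, and (D.3) again gives $\partial_vH_p\le-1$. The other member has the same weight and a nonpositive derivative. This proves (D.2).

Now consider the embedding. If $\|x\|<3R/2$, then $\Pi_{2R}$ is the identity on the unit ball about $x$. Almost everywhere on that ball,

$$\langle\nabla\tilde f,Uv\rangle\le-\frac12+\frac{2\ell}R\,(6+10m^{3/2})\le-\frac14 .$$

If $\|x\|\ge3R/2$, then almost everywhere on that ball, $\langle\nabla\tilde f,x/\|x\|\rangle\ge\sqrt3\,\ell-\ell\ge1$.

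Both inequalities are preserved by averaging and convex combinations. Thus $\|\nabla\hat f(x)\|_{1/2}\ge1/(4\sqrt2)\ge1/6$. Rescaling multiplies gradients by $24\epsilon$. □

**Lemma D.3** (Closed levels). *Every level is closed for $P$ and $H_{\rm shut}$. Even multiples of $n$ are closed for $H_{p_n^+}$, and odd multiples of $n$ are closed for $H_{p_n^-}$. If $m=1$ and $\lambda<B$, then on $\Omega_\lambda$ the function $H_{\rm open}$ depends only on the coordinates revealed at level $\lambda+1$.*

*Proof.* Level $Bm$ is trivially closed. Let $\lambda=(b-1)m+r<Bm$ and $w\in\Omega_\lambda$. Hidden coordinates do not contribute to $P$. Also, $q_a=-1$ for $a>b$, which proves the claim about $H_{\rm open}$.

For the other locks, we verify three facts at the stated levels:

1. $p(y_a)\ge-1$ for $a>b$.
2. $p(y_b)\le-1/8$.
3. $p(y_b)$ depends only on revealed coordinates.

All three are immediate for the shut lock. For $p_n^\pm$, a fully hidden window $l$ has value within $\sqrt m\,\theta<\frac1{8m}$ of $o_l$. Facts 1 and 2 follow from $|\beta|\le\frac1{4m}$ and $-1+\frac1{2m}\le o_l\le-\frac12$.

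Among the hidden windows of $y_b$, the first one, $l=r/n+1$, has the smallest value. Since $2n\mid m$, the integers $r/n$ and $\lambda/n$ have the same parity. The stated parity thus makes $t\pm\beta(t)$ constant for $|t-o_l|\le\frac1{4m}$. A nondecreasing map commutes with a minimum, so this window contributes only a constant. This proves Fact 3.

By Fact 1, the terms $a>b$ in the maximum defining $H_p$ vanish. We have $\chi_b=1$, and each $\chi_a$ with $a<b$ depends only on revealed coordinates.

If $z_{b-1}\le2$, then $q_b=-1$, and Fact 3 finishes the proof. Otherwise $\chi_a=0$ for all $a<b$. By Fact 2 and $z_b>-1/8$, block $b$ then contributes

$$-q_b+(q_b-p(y_b))_+=-\min\{z_b,\Gamma(z_{b-1}),p(y_b)\}=-\min\{\Gamma(z_{b-1}),p(y_b)\}.$$

By Fact 3, this depends only on revealed coordinates. □

**Lemma D.4** (Reduction to levels). *Consider the calls in jobs that end by round $T$. Treat the output as one more query, equal to zero if the algorithm has not stopped by then. Suppose each query has a level $\lambda$, and each answer a level $\lambda'\ge\lambda$, depending only on the oracle's coins. Suppose further that:*

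1. *Each query's level is at least that of every answer that can influence it.*
2. *On $\Omega_\lambda$, the sampled function depends only on coordinates revealed at $\lambda'$.*
3. *With probability at least $7/8$, the output has level below $Bm$.*

*Then, for sufficiently large $d$, every accurate algorithm has some $U$ on which it takes at least $T/2$ rounds in expectation.*

*Proof.* Run a simulation in which each call is answered after replacing by zero the columns of $U$ hidden at level $\lambda'$. By condition 1, a simulated query $x$ of level $\lambda$ is determined by the coins, the algorithm's seed and the columns revealed at $\lambda$.

Given these, each hidden column $u$ is uniform on the unit sphere of a subspace of dimension at least $d-D$. Chebyshev's inequality gives

$$\mathbb P\big(|\langle u,\Pi_{2R}x\rangle|\ge\theta/2\big)\le\frac{16R^2}{\theta^2(d-D)} .$$

There are at most $NKT+1$ queries and $D$ columns. For large $d$, none of these events occurs, with probability at least $7/8$.

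In that case, $U^\top\Pi_{2R}x'\in\Omega_\lambda$ for all $x'$ in a neighborhood of each query's averaging ball. By condition 2, each simulated answer equals the true answer. By induction, the two runs coincide.

Together with condition 3 and Lemma D.2, this shows the following with probability at least $3/4$: either the algorithm has not stopped by round $T$, or its output has $\|\nabla f(\hat x)\|_\delta\ge4\epsilon$. Accuracy and Markov's inequality bound the probability of the second event by $1/4$. So the algorithm runs for more than $T$ rounds with probability at least $1/2$. This holds on average over $U$, and hence for some $U$. □
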